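# The Price of Hierarchical Locality: Data Movement Distance and Cache-Oblivious Classical Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multiplication of $N\times N$ matrices, tuned for one cache of $M$ words, needs about $2N^3/\sqrt M$ misses. Cache-oblivious programs come within a constant factor of this at all cache sizes together. We show that such a factor is unavoidable and that, under LRU, Data Movement Distance (DMD) determines it. Our setting is sequential classical programs on fully associative caches with one-word lines. Arbitrary temporaries are allowed, provided input values and partial sums occupy separate cells.

We prove that 1) the least possible DMD is $(\kappa+o(1))N^3\ln N$ for a constant $\kappa$, 2) the same $\kappa$ is the infimum of the coefficients of $N^3/\sqrt M$ that one program can guarantee on all LRU caches with $1\ll M\ll N^2$, and 3) $3.59<\kappa<4.32$. With optimal offline replacement the coefficient still exceeds $2.11$. Finally, for affine loop programs with a bounded number of statements and fixed depth $L\ge3$, the least DMD is $N^{3+\Theta(1/L)}$. The exact value of $\kappa$ remains open.

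## 1 Introduction

A program seldom knows how much cache it will get. It runs against several levels of memory at once, moves between machines, and shares them with other programs. One would therefore like a single program that behaves well at every cache size. Smith, Goldfarb and Ding [1] call this property *hierarchical locality*. They propose to measure it by one number, the Data Movement Distance [2], which charges each access the square root of its reuse distance.

Their study estimates the DMD of six matrix multiplication programs, keeping leading coefficients. It leaves two questions. How small can the DMD be made? And what does a small DMD promise on an actual cache? DMD is an aggregate over all cache sizes, so a program could score well and still be poor at the size that matters.

A third question is older. For one known cache, the optimal number of misses is understood down to its leading coefficient, which is 2 [3]. Recursive multiplication attains the optimal order for all caches simultaneously [4]. Experiments [5] and analyses of particular multilevel tilings [6] suggest that serving many cache sizes has a cost. To our knowledge, however, no lower bound has excluded a cleverer order that attains the coefficient 2 at all of them.

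We show that for classical multiplication under LRU the three questions are governed by one constant, and that this constant is well above 2.

## 2 Main Contributions

All results concern the classical programs of Definition 2 and fully associative caches with one-word lines.

- **DMD determines the price of obliviousness.** The least DMD is $(\kappa+o(1))N^3\ln N$. Every coefficient above $\kappa$, and none below it, can be guaranteed on all LRU caches with $1\ll M\ll N^2$. Temporaries are not needed to attain either bound (Theorem 1).
- **The price is substantial.** We have $3.59<\kappa<4.32$ (Theorems 2 and 4). Asymptotically, every program has an LRU cache size at which it misses at least 79% more often than a program tuned for that size.
- **No replacement policy removes it.** With full knowledge of the future, the coefficient still exceeds $2.11$ (Theorem 3).
- **Bounded loop nests pay polynomially.** With depth $L$ and boundedly many statements, every affine program has DMD $\Omega(N^{3+1/(3L)})$, however it is tiled or skewed. The excess exponent has the right order in $L$ (Theorem 5).

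## 3 Background and Motivation

### 3.1 Locality Concepts

A *reuse* is a pair of consecutive accesses to one memory cell. Its *reuse distance* $d$ is the number of distinct cells accessed from the first access through the second. We write $Q(M)$ for the number of misses in an initially empty cache of $M$ cells. Replacement is LRU unless stated otherwise, so $Q(M)$ counts the first accesses and the reuses with $d>M$.

**Definition 1 (Data Movement Distance).** $DMD(P)$ is the sum of $\sqrt d$ over the reuses of program $P$.

First accesses are free. Charging $O(N)$ for each would not change our theorems, because all our upper bounds use only $3N^2$ cells.

### 3.2 Programs

**Definition 2 (Classical Program).** A classical program is a straight-line program over two disjoint sets of cells, *operand cells* and *sum cells*. Initially, $2N^2$ operand cells hold $A$ and $B$, and the sum cells hold zero. An instruction does one of the following:

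- copies a value between cells of the same kind;
- clears a sum cell;
- adds two partial sums of the same entry of $C$ into a sum cell;
- multiplies $A_{ik}$ by $B_{kj}$ and writes the product, alone or added to a partial sum of $C_{ij}$, to a sum cell.

An instruction accesses the cells it names, of which there are at most four. Each of the $N^3$ products is computed once. At the end, $N^2$ output cells hold $C=AB$.

This covers the naive, tiled and recursive programs of [1], with or without reuse of temporaries. It also covers packing inputs into buffers. It excludes Strassen's algorithm.

A *schedule* is an in-place classical program: an ordering of the $n=N^3$ *updates* $C_{ij}\leftarrow C_{ij}+A_{ik}B_{kj}$, each accessing its three entries once. Every classical program induces a schedule through the order of its multiplications.

**Definition 3 (Portability).** For $c>0$ and an integer $\rho\ge1$, a program is *$(c,\rho)$-portable* if
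$$Q(M)\le cN^3/\sqrt M\qquad\text{for all integers }\rho\le M\le N^2/\rho .$$

### 3.3 Known Bounds

We use three published facts.

**(F1)** Any $T$ distinct updates use at least $3T^{2/3}$ matrix entries. This is the Loomis–Whitney inequality combined with the AM–GM inequality [3, 7].

**(F2)** For any random triple $(i,j,k)$ with finite range, Shannon entropy satisfies $h(i,k)+h(k,j)+h(i,j)\ge2h(i,j,k)$ [8]. We use natural logarithms.

**(F3)** Take a box of $W$ updates with sides at most $N$, and order it by recursively halving the longest side. Then $Q(M)=O(W/\sqrt M+N^2)$ for all $M\ge3$ [4].

For comparison, computing $C\leftarrow C+AB$ with one known cache requires $2N^3/\sqrt M-2M$ loads [3]. LRU attains this leading term when $1\ll M\ll N^2$. Compute $C$ in blocks of side $b=\lfloor\sqrt M\rfloor-2$ by rank-one updates. Reuses within a block then have distance at most $b^2+4b\le M$.

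## 4 Miss Ratio Analysis Across All Cache Sizes

We relate DMD to portability in three steps:

1. remove temporaries without increasing the leading term of the DMD,
2. turn a schedule of small DMD into one that is good at every cache size,
3. combine the two directions.

### 4.1 Temporaries

Fix a classical program $P$ with induced schedule $\sigma$. For $0\le a\le b\le n$, let $v(a,b)$ be the number of matrix entries used by updates $a+1,\dots,b$.

**Lemma 1 (Witness Cells).** Let $J$ be a run of consecutive instructions whose multiplications are $a+1,\dots,b$. Then $J$ accesses $v(a,b)$ distinct *witness* cells. Each operand witness is an input cell or was accessed before $J$. Each sum witness is an output cell or is accessed after $J$.

*Proof.* For each entry of $A$ or $B$ multiplied in $J$, trace its copies back to a cell that held it when $J$ began. For each entry of $C$ that receives a product in $J$, follow that product toward the output and take the cell carrying it when $J$ ends. These cells have the stated properties. They are distinct because a cell holds one value at a time and the two kinds of cell are disjoint. ∎

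**Lemma 2 (Removing Temporaries).** For every integer $\rho\ge0$,
$$DMD(\sigma)\le\sum_{\text{reuses of }P\text{ with }d>\rho}\sqrt{\min(d,3N^2)}\;+\;O\big((1+\rho)N^3\big).$$

*Proof.* We compare both sides with one weighted sum of window sizes. Put $H=\sqrt v$, and for $1\le s<t\le n$ define
$$\nu(s,t)=[H(s,t)-H(s,t-1)]-[H(s-1,t)-H(s-1,t-1)].$$
Update $t$ adds at least as many new entries to the shorter window as to the longer one, and the square root is concave. Hence $\nu\ge0$.

Write $\nu\{\cdots\}$ for the sum of $\nu$ over the pairs $(s,t)$ satisfying a condition. Telescoping gives
$$H(a,b)=\nu\{s\le a<t\le b\}+[H(0,b)-H(0,a)],\tag{1}$$
$$H(a,b)=\nu\{a<s\le b<t\}+[H(a,n)-H(b,n)].\tag{2}$$
Both brackets are nonnegative. Applying (1) to the windows of length one, and to the window $(z,n)$, gives
$$\sum_{s<t}\nu(s,t)\le\sqrt3\,n,\qquad \nu\{s\le z<t\}\le\sqrt3\,N.\tag{3}$$
Let $E=\sum_{s<t}\nu(s,t)\,v(s,t-1)$.

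*The schedule costs at most $E+O(N^3)$.* A reuse between updates $a<b$ has distance at most $v(a,b)+2$, so it costs at most $H(a,b)+\sqrt2$. Sum (1) over these reuses. For each of the $3N^2$ entries, the brackets telescope to at most $\sqrt3N$.

For fixed $(s,t)$, an entry has at most one reuse with $s\le a<t\le b$, and it must then be used by one of the updates $s,\dots,t-1$. There are at most $v(s,t-1)+3$ such entries. With (3), this gives $DMD(\sigma)\le E+O(N^3)$.

*The sum for $P$ is at least $E-O((1+\rho)N^3)$.* Ignore reuses within one instruction. Label every other reuse by $(a,b)$, where $a$ counts the multiplications up to and including its first instruction, and $b$ counts those strictly before its second. By Lemma 1, $\sqrt{\min(d,3N^2)}\ge H(a,b)$.

Apply (2) to operand cells and (1) to sum cells, and drop the brackets. The sum in the lemma is then at least $\sum\nu(s,t)q(s,t)$. Here $q(s,t)$ counts the reuses with $d>\rho$ that are either operand reuses with $a<s\le b<t$ or sum reuses with $s\le a<t\le b$.

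Let $J$ be the run strictly between multiplications $s$ and $t$. It has $v(s,t-1)$ witnesses. For an operand witness, take the reuse ending at its first access in $J$. For a sum witness, take the reuse starting at its last access in $J$. This reuse is counted by $q(s,t)$, with three exceptions.

- The cell is named by multiplication $s$ or $t$. There are at most 8 such cells.
- The reuse has $d\le\rho$. At most $\rho$ such reuses span any point of the trace, since the one that starts earliest contains the starts of the others. The two ends of $J$ thus account for at most $2\rho$.
- The reuse does not exist. Then $J$ contains the first access to an input cell or the last access to an output cell.

There are at most $3N^2$ accesses of the last type. One that is preceded by $z$ multiplications lies in $J$ only if $s\le z<t$. By (3), all the exceptions together have $\nu$-weight $O((1+\rho)N^3)$. ∎

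### 4.2 Spreading Misses over Cache Sizes

A recursive program favors the cache sizes that match its block sizes. We remove this preference by running different parts of the computation at different scales.

**Lemma 3 (Smoothing).** Let $\sigma$ be a schedule for $m\times m$ matrices, $m\ge2$, and let
$$c>c_0:=\frac{DMD(\sigma)/m^3+6}{\ln m}.$$
Then there is a $\rho$ such that $(c,\rho)$-portable schedules exist for every $N$.

*Proof.* First consider a cube of updates of side $S=sm^g$. View the matrices as $m\times m$ block matrices and follow $\sigma$. Perform each block update recursively, and order the base cubes of side $s$ arbitrarily.

Assign each reuse to the smallest recursive call containing both of its accesses. Reuses within a base cube are hits when $M\ge3s^2$. For block side $b=sm^j$, there are $S^3/(mb)^3$ calls. In each call, a reuse $e$ of $\sigma$ with distance $d_e$ gives $b^2$ reuses of entries.

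The updates of $\sigma$ that meet $e$ involve at most $d_e+4$ blocks. These entry reuses therefore have distance at most $(d_e+4)b^2$. Setting $x_e=\sqrt{M/(d_e+4)}$, we obtain
$$Q(M)\le3S^2+\frac{S^3}{m^3}\sum_e\ \sum_{j\ge0:\ sm^j>x_e}\frac1{sm^j}.\tag{4}$$

Now fix a large integer $s_0$ and let $s=\lceil s_0m^\theta\rceil$, with $\theta$ uniform on $[0,1]$. If $\beta=s_0m^{\theta+j}$, then $\beta\le sm^j\le(1+1/s_0)\beta$. The inner sum in (4) thus has expectation at most
$$\frac1{\ln m}\int_{x_e/(1+1/s_0)}^\infty\frac{d\beta}{\beta^2}=\frac{(1+1/s_0)\sqrt{d_e+4}}{\sqrt M\,\ln m}.$$
Also $\sum_e\sqrt{d_e+4}\le DMD(\sigma)+6m^3$. So the second term of (4) is, in expectation, at most $(1+1/s_0)c_0/\sqrt M$ per update.

It remains to remove the randomness. Suppose $s$ takes $R$ values, with probabilities $p_s$. Give each value its own range of $\lfloor p_sN\rfloor$ row indices $i$. Fix $\varepsilon>0$. For large $N$, choose a side $S=sm^g$ in $(\varepsilon N/m,\varepsilon N]$ for each $s$, and pack a grid of such cubes into that range's updates.

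The remaining updates form $O(R)$ boxes of total volume $O(R\varepsilon N^3+RN^2)$. Order them by (F3). Run all cubes and boxes one after another. For $M\ge3(ms_0)^2$, the result satisfies
$$Q(M)\le\big((1+1/s_0)c_0+O(R\varepsilon)\big)\frac{N^3}{\sqrt M}+O\big((R+m/\varepsilon)N^2\big).$$
Choose $s_0$ large, then $\varepsilon$ small, then $\rho$ large. The last term is absorbed because $M\le N^2/\rho$. For small $N$ the range of $M$ is empty. ∎

### 4.3 The Equivalence

**Theorem 1 (DMD and Portability).** There is a constant $\kappa$ with the following properties.

1. The least DMD of a classical program is $(\kappa+o(1))N^3\ln N$. The same holds for schedules.
2. If $c>\kappa$, then for some $\rho$ there are $(c,\rho)$-portable schedules for every $N$.
3. If $c<\kappa$, then for every $\rho$ and all sufficiently large $N$, no classical program is $(c,\rho)$-portable.

*Proof.* Let $D(N)$ be the least DMD of a schedule, and let $\kappa=\liminf D(N)/(N^3\ln N)$. Suppose some classical program of size $N$ is $(c,\rho)$-portable, with $N$ large. Lemma 2 and summation by parts give
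$$D(N)\le\sqrt\rho\,Q(\rho)+\sum_{M=\rho}^{3N^2}\frac{Q(M)}{2\sqrt M}+O_\rho(N^3)\le cN^3\ln N+O_{c,\rho}(N^3).\tag{5}$$
For $M>N^2/\rho$ we used $Q(M)\le Q(\lfloor N^2/\rho\rfloor)=O_{c,\rho}(N^2)$. By (F3) and (5), $\kappa$ is finite.

Lemma 3, applied to optimal schedules of suitable large sizes $m$, proves part 2. Then (5) gives $\limsup D(N)/(N^3\ln N)\le c$ for every $c>\kappa$, so the limit exists. Lemma 2 with $\rho=0$ extends this to classical programs, which proves part 1. Part 3 now follows from (5). ∎

## 5 Data Movement Distance Analyses

We now bound $\kappa$ from both sides. We also treat optimal replacement and loop programs.

### 5.1 Arbitrary Schedules

Place the $n$ updates of a schedule on a cycle. The *reuse time* $\tau\in\{1,\dots,n\}$ of an access is the number of steps around the cycle to the next update using the same entry. Sums over $\tau$ run over all $3n$ accesses.

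The usual lower bound applies (F1) to a window of consecutive updates. We use instead a window that fades exponentially into the past. The weight of an entry must then decay between its uses, and this forced unevenness strengthens the bound. Define
$$\varphi(z)=(1-e^{-z})\exp\Big(1-\frac z{e^z-1}\Big).$$

**Lemma 4 (Fading Windows).** For every schedule and every $z>0$,
$$\sum\varphi(z\tau)\ge3n\,\varphi(zn)^{2/3}\varphi(z)^{1/3}.$$

*Proof.* Let $G_g$ be the distribution on $\{0,\dots,g-1\}$ with probabilities proportional to $e^{-zj}$. Its normalizing sum is $(1-e^{-zg})/(1-e^{-z})$, and its mean is $1/(e^z-1)-g/(e^{zg}-1)$. Therefore
$$e^{h(G_g)}=\varphi(zg)/\varphi(z).\tag{6}$$

For each position $b$ on the cycle, select update $b-j$ with $j$ drawn from $G_n$. Let $p_b(x)$ be the probability that this update uses entry $x$. Then $\sum_xp_b(x)=3$, and (F2) gives $-\sum_xp_b(x)\ln p_b(x)\ge2h(G_n)$.

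Put $\lambda=e^{2h(G_n)/3}$ and $\eta(y)=y-y\ln y$. It follows that
$$\sum_x\eta(\lambda p_b(x))\ge\lambda\big(3-3\ln\lambda+2h(G_n)\big)=3\lambda.\tag{7}$$

Suppose $x$ is used at $b$ and next at $b+\tau$. Then $p_{b+j}(x)=e^{-zj}p_b(x)$ for $0\le j<\tau$. With $Y=\sum_{j<\tau}\lambda p_{b+j}(x)$, we get
$$\sum_{j<\tau}\eta(\lambda p_{b+j}(x))=Y\big(1-\ln Y+h(G_\tau)\big)\le e^{h(G_\tau)},$$
where the last step maximizes over $Y$.

For each $x$, these intervals partition the cycle. Summing (7) over $b$ therefore gives $\sum e^{h(G_\tau)}\ge3n\lambda$. By (6), this is the claim. ∎

**Lemma 5 (Cube Roots of Reuse Times).** Let $I=\int_0^\infty\varphi(z)z^{-4/3}dz$ and $\gamma=\tfrac92e^{2/3}/I$. Then $\gamma>1.0367$, and uniformly over schedules,
$$\sum\tau^{1/3}\ge(2\gamma-o(1))N^3\ln N.$$

*Proof.* Integrate Lemma 4 against $z^{-4/3}dz$. The left side becomes $I\sum\tau^{1/3}$. On the right, keep only the range $(\ln n)/n\le z\le1/\ln n$. There $\varphi(zn)\to e$ and $\varphi(z)/z\to1$ uniformly, so the right side is at least $(3e^{2/3}-o(1))\,n\ln n$. Since $\ln n=3\ln N$, the displayed bound follows.

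To estimate $I$, we first show that $\varphi$ is concave. We have $\varphi'/\varphi=r$, where $r=z/(4\sinh^2(z/2))$. Hence $\varphi''=\varphi r\,(r+1/z-\coth(z/2))$. The last factor has the sign of
$$z^2+2(\cosh z-1)-2z\sinh z,$$
whose Taylor coefficients are all nonpositive.

Thus $\varphi$ lies below each of its tangents and below its limit $e$. The table lists seven such lines, with coefficients rounded up.

| Point of tangency | 0 | 1 | 2 | 3 | 4 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Intercept | 0 | 0.0762 | 0.4743 | 1.1119 | 1.7235 | 2.4319 | 2.7183 |
| Slope | 1 | 0.8840 | 0.6223 | 0.3652 | 0.1883 | 0.0400 | 0 |

Between consecutive columns, let $u_j$ be the rise in intercept and $w_j$ the drop in slope. The ratios $u_j/w_j$ increase, so the minimum of the lines is $\sum_j\min(w_jz,u_j)$. Since $\int_0^\infty\min(wz,u)z^{-4/3}dz=\frac92(wu^2)^{1/3}$,
$$\tfrac29I\le0.08766+0.34616+0.47106+0.40448+0.42064+0.14860=1.8786 .$$
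As $e^{2/3}>1.9477$, we obtain $\gamma>1.0367$. ∎

**Theorem 2 (Classical DMD: Lower Bound).** $\kappa\ge2\sqrt3\,\gamma>3.59$.

*Proof.* Exactly $3N^2$ reuse times wrap around the cycle, and they contribute at most $3N^3$ to $\sum\tau^{1/3}$. Each of the others belongs to a reuse with $\tau-1$ updates strictly inside it. By (F1), that reuse has $\sqrt d\ge\sqrt3(\tau-1)^{1/3}\ge\sqrt3(\tau^{1/3}-1)$. So every schedule has DMD at least $\sqrt3\sum\tau^{1/3}-O(N^3)$, and Lemma 5 applies. ∎

### 5.2 Optimal Replacement

Lemma 5 concerns only the order of the updates. It therefore also limits caches that know the future.

**Theorem 3 (Arbitrary Replacement: Lower Bound).** Let the replacement policy depend on $M$ and on the whole trace. If $c<2\gamma^{3/2}$, and in particular if $c\le2.11$, then for every $\rho$ and all sufficiently large $N$, no classical program is $(c,\rho)$-portable.

*Proof.* Suppose $P$ is $(c,\rho)$-portable, and consider its induced schedule. For an integer $1\le T\le n$, count the entries used by each of the $n$ cyclic windows of $T$ updates. Charging each entry to its last access in the window shows that the total is $\sum\min(\tau,T)$.

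At most $T$ windows wrap around, and each uses at most $3N^2$ entries. For any other window, take the run of instructions from its first multiplication through its last. By Lemma 1, the window uses at most $M$ entries plus one for each miss in that run. An instruction lies in at most $T$ of these runs. Hence
$$\sum\min(\tau,T)\le nM+TQ(M)+3N^2T.$$
This extends to real $T\in[1,n]$ by linear interpolation.

Take $M=\lceil(cT/2)^{2/3}\rceil$. For a constant $K=K(c,\rho)$, this size lies in the portable range whenever $K\le T\le n/K$. For such $T$,
$$\sum\min(\tau,T)\le3n(cT/2)^{2/3}+n+3N^2T.$$
For $T<K$ use the bound $3nT$. For $T>n/K$ use $\sum\tau=3N^2n$.

Integrate against $T^{-5/3}dT$. Since $\int_0^\infty\min(\tau,T)T^{-5/3}dT=\frac92\tau^{1/3}$, we get
$$\sum\tau^{1/3}\le2(c/2)^{2/3}N^3\ln N+O_{c,\rho}(N^3).$$
For large $N$ this contradicts Lemma 5. ∎

### 5.3 Recursive Matrix Multiplication

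For the upper bound we define a schedule $Z_\ell$ on a box with sides $s,2s,4s$, where $s=2^\ell$. Let $Z_0$ be arbitrary. To build $Z_{\ell+1}$, cut the longest side of a $2s\times4s\times8s$ box into eight slabs of thickness $s$. Run translated copies of $Z_\ell$ on the slabs, alternately forward and in reverse.

Assign each reuse to the smallest recursive box containing both of its accesses. The eight slabs share their $2s\times4s$ face, that is, the same block of one matrix. They share no other entries. So the reuses assigned to $Z_{\ell+1}$ are those of the shared face across the seven turns between slabs.

**Lemma 6 (Cost of a Turn).** For $\ell\ge2$, the reuses across one turn cost at most $27.36s^3+O(s)$.

*Proof.* An entry first used by the $x$-th update after the turn was last used by the $x$-th update before it. Suppose the first $x$ updates after the turn use $U$, $V$ and $W$ entries of the slab's faces of sizes $8s^2$, $4s^2$ and $2s^2$. By mirror symmetry, the reuse distance is at most $U+2V+2W$.

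In either direction, the slab is executed as eight successive pieces of shape $s\times2s\times\frac s2$, numbered $p=0,\dots,7$. Each piece has its own $s^2$ entries of the largest face and its own $s^2/2$ entries of the middle face. At the $r$-th new entry of the largest face in piece $p$,
$$U=ps^2+r,\qquad V\le(p+1)s^2/2,\qquad W\le2s^2.$$
The mean distance over piece $p$ is thus at most $(2p+5.5)s^2+\frac12$.

We sharpen this for $p=0$. That piece consists of eight successive parts, each with its own eighth of the piece's entries in the largest face and its own eighth of the smallest face. The mean of $W$ is then at most $\frac9{16}\cdot2s^2$, and the mean distance is at most $3.75s^2+\frac12$.

By concavity of the square root, the turn costs at most
$$\Big(\sqrt{3.75}+\sum_{p=1}^7\sqrt{2p+5.5}\Big)s^3+O(s)\le27.36s^3+O(s).\qquad∎$$

**Theorem 4 (Classical DMD: Upper Bound).** $\kappa<4.32$.

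*Proof.* The schedule $Z_{\ell+1}$ has seven turns and $64s^3$ updates. Each recursion level therefore costs at most $2.9925+O(4^{-\ell})$ per update, and the bottom levels cost $O(1)$ per update. A cube of side $N=2^{\ell+2}$ splits into eight copies of $Z_\ell$, and reuses between the copies cost $O(N^3)$. Hence $\kappa\le2.9925/\ln2<4.32$. ∎

### 5.4 Tiled Matrix Multiplication

The recursion above has $\Theta(\log N)$ levels. We now ask what a fixed number of loops can do.

**Definition 4 (Affine Program).** A classical program is *$(L,R)$-affine* if its multiplications can be divided into at most $R$ statements of the following form. The executions of a statement are indexed by the integer points of a bounded convex set in $\mathbb R^L$. They occur in lexicographic order, and $(i,j,k)$ is an affine function of the point.

The sets and the affine functions may depend arbitrarily on $N$, and statements may be interleaved in any way. This permits loop interchange, skewing, and tiles of any size. Tile loops count toward $L$.

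**Theorem 5 (Affine Loop DMD).** Fix $L$ and $R$. Every $(L,R)$-affine program has DMD $\Omega(N^{3+1/(3L)})$. It also has a cache size $M\le3N^2$ at which every replacement policy incurs $\Omega(N^{3+1/(3L)}/\sqrt M)$ misses. For $L\ge3$, some $(L,1)$-affine schedule has DMD $O(N^{3+1/\lfloor L/3\rfloor})$.

*Proof.* Let $N$ be large. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $L$ and $R$.

*Step 1: a symmetric set of iterations.* Some statement has an index set $X$ with $|X|\ge N^3/R$. At least $|X|^2/2^L$ ordered pairs in $X$ are congruent modulo 2, and their midpoints lie in $X$. Move the most frequent midpoint to the origin and put $K=\operatorname{conv}X\cap(-\operatorname{conv}X)$. Then $K$ is symmetric and convex. It has $\gtrsim N^3$ integer points, all in $X$.

Choose an integer linear form $t$ that increases strictly along the execution order of these points. Let $K_T=K\cap\{|t|\le T\}$. For $r=1,2,3$, let $\Lambda_r\subseteq\mathbb Z^L$ be the lattice of displacements that fix all coordinates of $(i,j,k)$ except possibly the $r$-th. Define
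$$V(T)=|K_T\cap\mathbb Z^L|,\qquad x_r(T)=|K_T\cap\Lambda_r|,\qquad\mu(T)=\min_rx_r(T).$$

For a lattice $\Lambda\subseteq\mathbb Z^L$ and an integer $q\ge1$,
$$|qK_T\cap\Lambda|\le(2q)^L|K_T\cap\Lambda|.\tag{8}$$
Indeed, two points on the left that are congruent modulo $2q\Lambda$ differ by $2q$ times a point of $K_T\cap\Lambda$.

The sums $u_1+u_2+u_3$ with $u_r\in K_T\cap\Lambda_r$ lie in $3K_T$. They are distinct, because each product is computed only once. So (8) gives
$$x_1(T)\,x_2(T)\,x_3(T)\lesssim V(T).\tag{9}$$

*Step 2: misses at one scale.* Divide the integer points of $K$ into slabs $jT\le t<(j+1)T$. Differences within a slab lie in $2K_T$. By (8), a slab has $\lesssim V(T)$ points, and in one of the three matrices it uses each entry $\lesssim\mu(T)$ times. The numbers of entries used by the slabs thus sum to $\gtrsim N^3/\mu(T)$.

Pick a point from every third nonempty slab. The translates of $K_T\cap\mathbb Z^L$ by these points are disjoint and lie in $2K$. So there are $\lesssim N^3/V(T)$ nonempty slabs.

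The slabs occupy disjoint runs of instructions, and each run starts with at most $M$ cached cells. By Lemma 1, for a small constant $\varepsilon>0$ and any policy,
$$Q(M)\gtrsim N^3/\mu(T)\qquad\text{at }M=\lfloor\varepsilon V(T)/\mu(T)\rfloor.\tag{10}$$

*Step 3: an unbalanced scale.* We find a $T$ with $V(T)/\mu(T)^3\gtrsim N^{2/(3L)}$. Write $x=x_1$ and $\Lambda=\Lambda_1$. We have $x(1/2)=1$. Some $\gtrsim N$ integer points of $K$ share the same $(j,k)$, so $x(\infty)\gtrsim N$ by (8).

The linear span of $K_T\cap\Lambda$ changes at most $L$ times as $T$ grows. At each change $x$ grows by a bounded factor, since $K_T\subseteq2K_{T/2}$. Hence there are $T<T'$ with the same span $F$ and with
$$b:=x(T')/x(T)\gtrsim N^{1/L}.$$
Lowering $T'$ if necessary, assume that $t(y)=T'$ for some $y\in K_{T'}\cap\Lambda$.

The set $K_T\cap\Lambda$ contains a basis of $F$. By rounding coordinates in this basis, every point of $F$ differs from a point of $\Lambda$ by an element of $LK_T$. Round the points $(5LjT/T')\,y$, for integers $0\le j\le T'/(5LT)$, in this way.

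The translates of $K_T\cap\Lambda$ by the rounded points have disjoint ranges of $t$, and all lie in $(L+2)K_{T'}$. By (8), $T'/T\lesssim b$. Covering $K_{T'}$ by slabs of width $T$ now gives $V(T')\lesssim bV(T)$.

Let $w=V(T)/x(T)^3$. Then $V(T)/\mu(T)^3\ge w$. At $T'$, inequality (9) gives $\mu^2\lesssim V/x$, so
$$\frac{V(T')}{\mu(T')^3}\gtrsim\Big(\frac{x(T')^3}{V(T')}\Big)^{1/2}\gtrsim\frac b{\sqrt w}.$$
The larger of $w$ and $b/\sqrt w$ is at least $b^{2/3}$. So $T$ or $T'$ is the required scale.

*Step 4: the lower bounds.* At that scale, (10) gives $Q(M)\sqrt M\gtrsim N^{3+1/(3L)}$, both for the program and for its induced schedule. Since $V\le N^3$, we have $\mu=o(N)$. The schedule's $3N^2$ first accesses are therefore a vanishing fraction of its misses. The remaining misses are reuses with $d>M$. This shows that $M<3N^2$ and proves the DMD bound for the schedule. Lemma 2 with $\rho=0$ transfers it to the program.

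*Step 5: the upper bound.* Let $g=\lfloor L/3\rfloor$ and $m=\lceil N^{1/g}\rceil$. Write $i,j,k$ with $g$ digits in base $m$. Loop over the digit triples, most significant outermost, subject to the linear constraints $i,j,k<N$. The level with block side $b=m^j$ has $O(N^3/b)$ reuses, each of distance at most $3(mb)^2$. Each of the $g$ levels thus costs $O(mN^3)$. ∎

### 5.5 Summary

The table collects the results. Its last two columns give the best coefficient of $N^3/\sqrt M$ for $1\ll M\ll N^2$.

| Classical programs | Least DMD | LRU | Optimal replacement |
|---|---|---|---|
| Tuned to one cache size (Section 3.3) | n/a | $2$ | $2$ |
| One program for all sizes | $\sim\kappa N^3\ln N$ | $\kappa\in(3.59,\,4.32)$ | in $(2.11,\,\kappa]$ |
| One affine program for all sizes, $L\ge3$ and $R$ fixed | $N^{3+\Theta(1/L)}$ | unbounded | unbounded |

We draw two observations.

- The square root in DMD was motivated in [1] by physical distance and measured latency. Lemma 3 gives a reason that does not depend on hardware: for classical multiplication, the square root is what results from averaging misses over block scales.
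- A low DMD need not make a given program good at each cache size. However, any family of classical programs with DMD $(c+o(1))N^3\ln N$ can be converted into schedules that are portable with any coefficient above $c$.

## 6 Related Work

Hong and Kung [9] began the study of I/O lower bounds for matrix multiplication. Irony, Toledo and Tiskin [7] introduced the Loomis–Whitney argument, and Smith et al. [3] obtained the sharp coefficient for one cache. Smith et al. also eliminate temporaries for a single explicitly managed cache. Lemma 2 is a counterpart for DMD under LRU.

The order $N^3\log N$ is not new. Aggarwal et al. [10] found it for classical multiplication when address $x$ costs $\sqrt x$, and the recursive algorithm of Frigo et al. [4] attains it in DMD. Smith, Goldfarb and Ding [1] analyze specific programs, and their best bound for a classical one is $O(N^{10/3})$. Our contributions are the existence and meaning of the optimal coefficient and its separation from 2.

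Costs of obliviousness are known for other problems. Brodal and Fagerberg [11] treat sorting and permuting, and Bilardi and Peserico [12] construct computation graphs that no schedule serves optimally on all hierarchies. Closest in spirit is the factor $\log_2e$ for searching proved by Bender et al. [13], whose lower bound also averages over scales. For matrix multiplication, Yotov et al. [5] compare the two approaches experimentally. Smith and van de Geijn [6] analyze conflicts between cache levels within a family of tilings.

Several of our ingredients have precedents. The identity between window sizes and truncated reuse times comes from working-set theory [14, 15]. Randomizing the scale of a recursive multiplication appears in Blelloch et al. [16]. The schedule of Section 5.3 combines the alternation of resident matrices in [6] with the reflections of Peano-order multiplication [17]. The lattice estimate (8) is standard [18].

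## 7 Conclusion

For classical matrix multiplication on LRU caches, minimizing DMD and minimizing the worst miss coefficient over all cache sizes lead to the same constant $\kappa$. In our model, hierarchical locality costs a factor between 1.79 and 2.16 relative to tuning for one cache. Optimal replacement cannot eliminate this cost, and affine programs of bounded depth and size pay a polynomial factor.

We have not determined $\kappa$ exactly, nor the corresponding constant for optimal replacement. We also leave open whether $\kappa$ changes when a cell may hold an input value at one time and a partial sum at another.
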